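\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Mass}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\post}{\mu_{f\mid y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Sharp Worst-case Limits of Benign Nonconvergence\\ in Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent can give good Gaussian process predictions long before it has solved the underlying linear system.
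The proposed explanation is that its error is confined to an extrapolation region containing few test points.
We determine how far this explanation extends, for well-specified models with prior and noise variances at most one.
For every kernel and every distribution of i.i.d.\ inputs, a number of steps that does not depend on the noise level brings the test mean squared error within $1/e+\eps$ of that of the exact posterior.
For a random split with training fraction $p\ge 1-1/e$, the corresponding constant is $p$.
Both constants are optimal among predictors whose representer weights stay bounded as the noise vanishes, already for band-limited stationary kernels on the line.
For random splits, the lower bound persists for block coordinate descent with exact solves on a small constant fraction of the data.
Finally, for a fixed Mat\'ern kernel in a fixed dimension, the worst-case gap can be made arbitrarily small by such predictors if and only if the smoothness satisfies $\nu\le1$.
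\end{abstract}

\section{Introduction}

Conditioning a Gaussian process (GP) on $N$ observations requires solving an $N\times N$ linear system, whose condition number can grow without bound as the observation noise decreases.
Stochastic solvers, which touch a few rows of the system at a time, are now a competitive way of doing this at scale \cite{lin23,lin24,wu24,rathore25}.

Lin et al.\ \cite{lin23} observed that stochastic gradient descent (SGD) predicts well even when it ends far from the solution.
In their experiments on random $90\%/10\%$ splits, its test error hardly changed when the noise variance was lowered to $10^{-6}$ with the number of steps held fixed.
They proved that SGD converges quickly along the \emph{spectral basis functions} with large eigenvalues.
The remaining ones make up an \emph{extrapolation region}, which they suggested may contribute little test error because it contains little data.
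They called this \emph{benign nonconvergence}.

Later work improved the optimizer \cite{lin24} and the rate along the top spectral basis functions \cite{rathore25}.
These results do not say how much test error the remaining directions can carry.
Those directions are small at the training inputs by construction, but they are computed from the training inputs, so they need not be small at test inputs from the same distribution.
This leads to our question: \emph{how much test error can a solver lose if its budget does not grow as the noise decreases?}

We answer it for well-specified models with prior and noise variances at most one, as follows.
(i) We prove that the loss is at most $1/e+\eps$ for i.i.d.\ inputs, and at most $p+\eps$ for a random split with training fraction $p\ge1-1/e$.
No assumption is made on dimension, smoothness or eigenvalue decay.
(ii) We show that both constants are optimal for all predictors whose representer weights stay bounded as the noise vanishes.
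In particular, on a $90\%/10\%$ split at low noise, the exact GP can have test error near $0$ while SGD has test error near $0.9$.
For random splits, even exact solves on minibatches of linear size do not help.
(iii) For a fixed Mat\'ern kernel and dimension, we show that nonconvergence is benign uniformly over input distributions exactly when $\nu\le1$.
The Mat\'ern-$3/2$ and squared exponential kernels used in \cite{lin23} do not have this property.

\section{Test Error and Early Stopping in Gaussian Processes}

Let $k$ be a measurable kernel with $k(x,x)\le1$ and a separable reproducing kernel Hilbert space (RKHS) $H_k$.
We observe $y_i=f(x_i)+\zeta_i$ for $i\le N$.
Here $f\sim\mathrm{GP}(0,k)$, the noise variables $\zeta_i\sim\mathrm N(0,\sigma^2)$ and the list of inputs are independent, and $0<\sigma\le1$.
These assumptions hold throughout.
With $K=[k(x_i,x_j)]_{i,j\le N}$, the posterior mean is
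\[
\post=\sum_{i=1}^N v^*_i\,k(x_i,\cdot),\qquad v^*=(K+\sigma^2I)^{-1}y .
\]
A \emph{predictor} is a function $\hat\mu=\sum_{i\le N}v_ik(x_i,\cdot)$ whose representer weights $v$ depend in any way on the training data and on independent randomness.

\subsection{Designs and Excess Test Error}

We assume that $x_1,\dots,x_M$ are exchangeable for some $M>N$.
We train on the first $N$ of them, test at $x_*=x_{N+1}$, and write $p=N/M$.
A \emph{random split} is the case of a dataset listed in uniformly random order.
For \emph{i.i.d.\ inputs}, $M$ can be taken arbitrarily large, and we set $p=0$.

The test error and the excess test error of a predictor are
\[
\Risk(\hat\mu)=\E\big(\hat\mu(x_*)-f(x_*)\big)^2,\qquad
\Delta(\hat\mu)=\Risk(\hat\mu)-\Risk(\post)=\E\big(\hat\mu(x_*)-\post(x_*)\big)^2 .
\]
These quantities also describe posterior samples.
Pathwise conditioning \cite{wilson21,lin23} forms the random part of a sample as $f'-\hat\mu'$, where $f'$ is a fresh prior draw and $\hat\mu'$ is the solver's output on noisy observations of $f'$.
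Its mean square at $x_*$ is $\Risk(\hat\mu)$.
Thus $\Delta$ is also the average amount by which the solver inflates the squared error bars.

\subsection{Spectral Basis Functions and Extrapolation Mass}

Write $K=U\Lambda U^T$.
For $\lambda_j>0$, the spectral basis functions $u^{(j)}=\lambda_j^{-1/2}\sum_iU_{ij}k(x_i,\cdot)$ of \cite{lin23} are orthonormal in $H_k$, so that $\sum_ju^{(j)}(x)^2\le1$ for every $x$.
We use them to quantify the extrapolation region.

\begin{definition}
For a threshold $\tau>0$, define
\[
\omega_\tau(x)=\sum_{j\,:\,0<\lambda_j\le\tau}u^{(j)}(x)^2\in[0,1],\qquad \Mass_\tau=\E\,\omega_\tau(x_*).
\]
We call $\Mass_\tau$ the \emph{extrapolation mass}.
\end{definition}

At a training input we have $u^{(j)}(x_i)^2=\lambda_jU_{ij}^2$, and hence $\omega_\tau(x_i)\le\tau$.
Our question is what remains of this bound at a test input.

Early stopping has an extensive theory under source conditions or distributional assumptions on the features, for instance \cite{yao07,zou21,kim26}.
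The closest design-free result we know is due to Ali et al.\ \cite{ali19}, who bound the Bayes prediction risk of gradient flow by $1.69$ times that of ridge regression.
Their comparison runs the flow for a time inversely proportional to the ridge parameter, which here is $\sigma^2$.
It therefore does not cover a budget that stays fixed as $\sigma\to0$.

\section{The Price of Nonconvergence}

We first show that stochastic solvers with a noise-independent budget lose little more than the extrapolation mass, and then bound this mass.

\subsection{From Extrapolation Mass to Test Error}

We consider two algorithms.
Both start at $v=0$ and draw a fresh uniform index $i\le N$ at each step.
The first is SGD on the objective of \cite{lin23}, multiplied by $\sigma^2/2$ and without momentum or averaging:
\begin{equation}\label{eq:sgd}
v\leftarrow v-\gamma\big(N(Kv-y)_i\,K\mathbf e_i+\sigma^2\hat Kv\big).
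\end{equation}
Here $\hat K$ is a fresh unbiased positive semi-definite estimate of $K$ with trace at most $N$, such as $K$ itself or an estimate from paired sine and cosine features.
The second is randomized coordinate descent \cite{leventhal10}, on which stochastic dual descent \cite{lin24} is built, with a floor $s$ on the noise variance:
\begin{equation}\label{eq:cd}
v_i\leftarrow v_i+(y-Av)_i/A_{ii},\qquad A=K+\max(\sigma^2,s)I .
\end{equation}

\begin{proposition}\label{prop:sgd}
Let $\tau,\eps\in(0,1)$, and fix the inputs.
Let $\hat\mu$ be obtained from $t$ steps of either
\begin{itemize}
\item[(a)] iteration \eqref{eq:sgd}, with $T=\tau^{-2}\log(e/\eps)$, $t\ge200\,T^4N^8/\eps$ and $\gamma=T/t$, or
\item[(b)] iteration \eqref{eq:cd}, with $s=\tau\sqrt\eps/2$ and $t\ge(2N/s)\log(16N/\eps^2)$.
\end{itemize}
Then for every $x$ and every $\sigma\in(0,1]$,
\[
\E\big(\hat\mu(x)-\post(x)\big)^2\le\omega_\tau(x)+\eps .
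\]
In both cases, $\E\|v\|_2^2$ is bounded in terms of $N$, $\tau$ and $\eps$ alone.
\end{proposition}

The proof, in Appendix~\ref{app:sgd}, uses standard arguments.
We have not optimized the polynomial in (a), since we only need it to be free of $\sigma$.

\subsection{A Universal Bound on the Extrapolation Mass}

For $0<p<1$, define
\[
\Psi(p)=\max_{a\ge1}\,a\,p\,(1-p)^{a-1}=
\begin{cases}
\dfrac{p}{e\,(1-p)\log\frac1{1-p}} & \text{if } p\le1-1/e,\\[2ex]
p & \text{if } p\ge1-1/e.
\end{cases}
\]
This function is at most one, and extends continuously to $\Psi(0)=1/e$.
Our main result is the following.

\begin{theorem}\label{thm:upper}
For every kernel with $k(x,x)\le1$, every exchangeable design with training fraction $p$, and every $\tau\in(0,1]$,
\[
\Mass_\tau\le\Psi(p)+\frac{5\tau^{1/4}}{1-p}.
\]
In particular, $\Mass_\tau\le1/e+5\tau^{1/4}$ for i.i.d.\ inputs.
\end{theorem}

By Proposition~\ref{prop:sgd}, both algorithms therefore achieve $\Delta\le\Psi(p)+\eps$ after a number of steps that depends only on $N$, $p$ and $\eps$.
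For coordinate descent with $p$ and $\eps$ fixed, this is $O(\log N)$ passes over the data.

The proof is given in Appendix~\ref{app:upper}.
To see the idea, take i.i.d.\ inputs, ignore all error terms, and reveal the training points one at a time.
Consider the part of the span of all $N$ training points that the first $n$ do not yet determine stably.
Let $g_n$ be its expected test mass, and let $b_n$ bound its expected dimension, with $b_0=N$.
A new point removes test mass at least $g_n^2/b_n$, because this mass is confined to $b_n$ dimensions.
It also stably determines at least $g_n$ new dimensions on average.
This gives
\[
g_{n+1}\le g_n(1-g_n/b_n),\qquad b_{n+1}=b_n(1-g_n/b_n).
\]
Hence $g_n/b_n$ is non-increasing.
If $a$ is its final value, then $g_N\le Na(1-a)^N\le1/e$.

Recursions like the first one are used for learning curves \cite{sollich02} and for randomly pivoted Cholesky \cite{chen25}.
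On its own, with $b_n=N$, it gives the constant $1/2$.
The sharp constant comes from coupling it to the second.
The final maximization is the one that appears in the missing mass problem \cite{berend12}.

\section{Lower Bounds and Examples}

We now show that Theorem~\ref{thm:upper} cannot be improved for i.i.d.\ inputs or for $p\ge1-1/e$.
The lower bounds restrict only the size of a predictor's weights or updates, which may otherwise be computed in any way.
Proofs are in Appendices~\ref{app:lower} and~\ref{app:matern}.

\subsection{Sharpness at Every Small Noise Level}

The exact weights always satisfy $\E\|v^*\|_2^2=\E\tr(K+\sigma^2I)^{-1}\le N/\sigma^2$.
Our first example shows that beating $\Psi(p)$ can require weights within a constant factor of this maximum.
The noise level does not need to shrink with $N$.

\begin{theorem}\label{thm:noise}
Let $\eps>0$, and let $p=0$ or let $p\in[1-1/e,1)$ be rational.
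There are $c>0$ and $N_0$ with the following property.
For every $\sigma\le c$ and $N\ge N_0$, with $N/p$ an integer if $p>0$, there are a kernel on a space of dimension at most $N$ and a design with training fraction $p$ such that $\Risk(\post)\le\eps$, while
\[
\E\|v\|_2^2\le cN/\sigma^2\quad\Longrightarrow\quad\Risk(\hat\mu)\ge\Psi(p)-\eps .
\]
The design is i.i.d.\ if $p=0$, and is a random split of a random dataset otherwise.
\end{theorem}

Truncating $v^*$ to the eigenvalues above $\tau$ gives a predictor with $\E\|v\|_2^2\le N/\tau$ and $\Delta\le\Mass_\tau$, by Lemma~\ref{lem:filter}.
Theorems~\ref{thm:upper} and~\ref{thm:noise} together therefore give
\[
\lim_{\tau\to0}\ \sup\ \Mass_\tau=
\begin{cases}
1/e&\text{for i.i.d.\ inputs,}\\
p&\text{for random splits with rational }p\ge1-1/e,
\end{cases}
\]
where the supremum is over sample sizes, kernels and designs.

\subsection{Stationary Kernels and Large Minibatches}

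A natural remedy is to solve exactly within each minibatch, as in alternating projection \cite{wu24} and sketch-and-project \cite{rathore25}.
Such solves can produce large weights in a single step, so we measure their progress in the RKHS.

\begin{definition}
A predictor has \emph{batch size $m$ and path length at most $B$} if it is a finite sum $\hat\mu=\sum_lh_l$, where each $h_l$ lies in the span of at most $m$ of the functions $k(x_i,\cdot)$, $i\le N$, and $\E\big(\sum_l\|h_l\|_{H_k}\big)^2\le B^2$.
\end{definition}

Any predictor with $\E\|v\|_1^2\le B^2$ has batch size one and path length at most $B$.
For some $B$ independent of $\sigma$, this covers the algorithms of Proposition~\ref{prop:sgd}, and also the clipped SGD with momentum and averaging used in \cite{lin23}, for a fixed learning rate and number of steps.
Block coordinate descent from zero, with $t$ exact solves on arbitrarily chosen batches, has path length at most $t\sqrt N$.
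Indeed, each of its updates has $(K+\sigma^2I)$-norm at most that of $v^*$, whose expected square is $N$.

For odd $D$, consider the band-limited stationary kernel on $\R$ given by
\[
k_D(x,x')=\frac1D\sum_{|l|\le(D-1)/2}\cos\frac{2\pi l(x-x')}{D}.
\]

\begin{theorem}\label{thm:stationary}
Let the kernel be $k_D$, where $D$ is the largest odd integer with $D\le N$.
\begin{itemize}
\item[(a)] Let $0<\eps<p<1$ with $p$ rational, and put $c=\eps(1-p)/10$.
Let $M$ be sufficiently large, with $N=pM$ an integer, and split the dataset
\[
\{1,2,\dots,D\}\cup\{1/M,\,2/M,\dots,(M-D)/M\}
\]
at random.
Then $\Risk(\post)\to0$ as $\sigma\to0$.
For every $\sigma$, every predictor with batch size at most $cM$ and path length at most $M^{cM}$ has $\Risk(\hat\mu)\ge p-\eps$.
\item[(b)] Let $\eps>0$, let $N$ be sufficiently large in terms of $\eps$, and let $B>0$.
There is a distribution of i.i.d.\ inputs such that $\Risk(\post)\to0$ as $\sigma\to0$, while for every $\sigma$, every predictor with batch size one and path length at most $B$ has $\Risk(\hat\mu)\ge1/e-\eps$.
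\end{itemize}
\end{theorem}

The dataset in (a) combines the two regimes illustrated in \cite[Figure 1]{lin23}: a large-domain grid and an infill cluster.
The exact GP uses the cluster to recover every held-out grid value by band-limited extrapolation, whose ill-conditioning is classical \cite{slepian78}.
Unlike Theorem~\ref{thm:noise}, this requires a noise level that decreases very quickly with $N$.

\subsection{A Smoothness Threshold for Mat\'ern Kernels}

The kernels above depend on $N$.
We finally fix a standard kernel and ask whether its worst-case loss is zero.

\begin{theorem}\label{thm:matern}
Fix a dimension $d$ and a unit-variance Mat\'ern kernel on $\R^d$ with smoothness $\nu$.
\begin{itemize}
\item[(a)] If $\nu\le1$, then $\Mass_\tau\to0$ as $\tau\to0$, uniformly over all $N$ and all exchangeable designs.
Hence, for every $\eps>0$, the algorithms of Proposition~\ref{prop:sgd} achieve $\Delta\le\eps$ with a number of steps that depends on neither the noise level nor the input distribution.
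\item[(b)] If $\nu>1$, there is $c>0$ with the following property.
For all $N\ge2$ and $B>0$, there is a distribution of i.i.d.\ inputs such that, for all sufficiently small $\sigma$, every predictor with batch size one and path length at most $B$ has $\Delta\ge c$.
The same holds for the squared exponential kernel.
\end{itemize}
\end{theorem}

The threshold is that of mean-square differentiability.
Above it, two nearby observations reveal a derivative, which is informative a length scale away but belongs to a tiny eigenvalue.
This effect is familiar from flat limits of kernel matrices \cite{barthelme21}.
For $\nu\le1$, we show that configurations with locally bounded numbers of points hide no such information.
Larger configurations cannot matter on average, because few test points are both close to them and isolated.

\section{Conclusion}

We determined the worst-case excess test error of stochastic GP solvers whose budget does not depend on the noise level.
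For well-specified models with unit prior variance, it is $1/e$ for i.i.d.\ inputs and $p$ for random splits with $p\ge1-1/e$.
Faster convergence along the top spectral basis functions cannot reduce these constants.
For a fixed Mat\'ern kernel, the worst-case loss vanishes exactly when $\nu\le1$.
These are worst-case statements, and are consistent with the good behavior reported on benchmarks.
Our lower bounds do not apply to solvers whose updates grow without bound as the noise vanishes, such as direct methods.
We have not determined the optimal constant for $0<p<1-1/e$, and Theorem~\ref{thm:matern}(a) comes without a rate.

\appendix

\section{Stochastic Solvers with a Noise-independent Budget}\label{app:sgd}

Throughout the appendices, $\phi(x)=k(x,\cdot)$ and $\phi_i=\phi(x_i)$.
Norms and inner products of functions are those of $H_k$.
In this appendix the inputs are fixed.

\begin{lemma}\label{lem:filter}
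Let $v=(I-r(K))v^*$, where $|r|\le1$ on the spectrum of $K$ and $|r|\le\rho$ on the eigenvalues above $\tau$.
Then $\E(\hat\mu(x)-\post(x))^2\le\omega_\tau(x)+\rho^2$.
\end{lemma}

\begin{proof}
The variables $(U^Ty)_j\sim\mathrm N(0,\lambda_j+\sigma^2)$ are independent, and
\[
\post-\hat\mu=\sum_{\lambda_j>0}r(\lambda_j)\frac{\sqrt{\lambda_j}}{\lambda_j+\sigma^2}(U^Ty)_j\,u^{(j)} .
\]
The mean square at $x$ is thus at most $\sum_jr(\lambda_j)^2u^{(j)}(x)^2$.
Splitting this sum at $\tau$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
(a) Let $H=K(K+\sigma^2I)$, so that $\|H\|\le2N^2$.
The parameters satisfy $T\ge1$ and $16\gamma TN^4\le1$, so $0\preceq I-\gamma H\preceq I$.
Let $v^{(l)}$ be the iterate after $l$ steps and $\bar v^{(l)}=\E[v^{(l)}\mid y]$.
Then $\bar v^{(l+1)}=(I-\gamma H)\bar v^{(l)}+\gamma Ky$, which gives
\[
\bar v^{(l)}=\big(I-(I-\gamma H)^l\big)v^*,\qquad\|\bar v^{(l)}\|_2\le TN\|y\|_2\quad\text{for }l\le t .
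\]
By Lemma~\ref{lem:filter}, the predictor with weights $\bar v^{(t)}$ has error at most $\omega_\tau(x)+e^{-2T\tau^2}\le\omega_\tau(x)+\eps/2$.

Since $\|K\mathbf e_i\|_2^2\le N$ and $\|\hat K\|\le N$, the stochastic gradient at $v$ has norm at most $2N^2\|v\|_2+N^{3/2}|y_i|$.
Its conditional second moment is therefore at most $8N^4\|v\|_2^2+2N^2\|y\|_2^2$.
Put $\rho_l=\E\|v^{(l)}-\bar v^{(l)}\|_2^2$.
The gradient noise is conditionally centered and $\E\|y\|_2^2\le2N$, so
\[
\rho_{l+1}\le(1+16\gamma^2N^4)\rho_l+36\gamma^2T^2N^7,\qquad\text{and hence}\qquad\rho_t\le36e\,\gamma T^3N^7\le\frac{\eps}{2N}.
\]
The difference $v^{(t)}-\bar v^{(t)}$ is centered given $y$, so it adds at most $N\rho_t\le\eps/2$ to the error at $x$.
We also obtain $\E\|v^{(t)}\|_2^2\le2T^2N^3+1$.

(b) Let $v^\circ=A^{-1}y$.
A step at index $i$ lowers $\|v-v^\circ\|_A^2$ by $(A(v-v^\circ))_i^2/A_{ii}$.
As $A_{ii}\le2$ and $A\succeq sI$, the expected decrease is at least $\frac{s}{2N}\|v-v^\circ\|_A^2$.
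Since $\E\|v^\circ\|_A^2\le N$, we get
\[
\E\|v^{(t)}-v^\circ\|_A^2\le Ne^{-st/(2N)}\le(\eps/4)^2 .
\]
This bounds the mean square difference between the two predictors at any point.
Lemma~\ref{lem:filter} applies to $v^\circ$, with $r(\lambda)=(\bar s-\sigma^2)/(\lambda+\bar s)$ for $\bar s=\max(\sigma^2,s)$, and $\rho=s/\tau$.
Its error is thus at most $\omega_\tau(x)+\eps/4$, and also at most one.
By Minkowski's inequality, the error of $v^{(t)}$ is at most $\omega_\tau(x)+\eps/4+\eps/2+\eps^2/16$.
Finally, $\|v^{(t)}\|_A\le2\|v^\circ\|_A$ gives $\E\|v^{(t)}\|_2^2\le4N/s$.
\end{proof}

\section{The Universal Bound}\label{app:upper}

Set $\delta=\tau^{1/4}\le1$ and $s=\delta^3$.
For $0\le n\le N$, define operators on $H_k$ by
\[
S_n=\sum_{i\le n}\phi_i\otimes\phi_i,\qquad C_n=s(S_n+sI)^{-1}.
\]
Thus $C_n$ is the posterior covariance after $n$ observations with noise variance $s$.
The Sherman--Morrison formula gives
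\begin{equation}\label{eq:sm}
C_{n+1}=C_n-\frac{C_n\phi_{n+1}\otimes C_n\phi_{n+1}}{s+\ip{\phi_{n+1}}{C_n\phi_{n+1}}}.
\end{equation}
Let $P$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_N$.
Let $J_n$ be the spectral projection of $S_n$ onto the eigenvalues above $\delta^2$.
We first show that large predictive variances force many such eigenvalues.

\begin{lemma}\label{lem:count}
For any inputs, $\rank J_n\ge\sum_{i=0}^{n-1}\ip{\phi_{i+1}}{C_i\phi_{i+1}}-2\delta n$.
\end{lemma}

\begin{proof}
Let $\tilde C_i=\delta(S_i+\delta I)^{-1}\succeq C_i$ and $d_i=\tr(I-\tilde C_i)$.
Then $d_n$ is the sum of $\lambda/(\lambda+\delta)$ over the at most $n$ nonzero eigenvalues of $S_n$, so $d_n\le\rank J_n+\delta n$.
Put $w=\ip{\phi_{i+1}}{\tilde C_i\phi_{i+1}}$.
Since $\|\phi_{i+1}\|\le1$, we have $w\le\|\tilde C_i\phi_{i+1}\|$.
Formula \eqref{eq:sm}, with $\delta$ in place of $s$, then gives
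\[
d_{i+1}-d_i=\frac{\|\tilde C_i\phi_{i+1}\|^2}{\delta+w}\ge\frac{w^2}{\delta+w}\ge w-\delta\ge\ip{\phi_{i+1}}{C_i\phi_{i+1}}-\delta .
\]
Summing over $i$, with $d_0=0$, gives the claim.
\end{proof}

Now take $M$ finite and define
\[
V_n=\E\ip{\phi_M}{C_n\phi_M},\qquad V_*=\E\|(I-P)\phi_M\|^2,\qquad\Gamma_n=\big[\ip{\phi_i}{C_n\phi_j}\big]_{n<i,j\le M}.
\]
The sequence $V_n$ is non-increasing and lies in $[0,1]$.
By exchangeability, every diagonal entry of $\Gamma_n$ has mean $V_n$.
We will track the quantity
\[
G_n=(M-n)V_n-(M-N)V_*-\delta M .
\]

\begin{lemma}\label{lem:decrease}
For $n<N$, we have $\displaystyle G_n-G_{n+1}\ge\frac{\E\|\Gamma_n\|_F^2}{(1+s)(M-n)}$.
\end{lemma}

\begin{proof}
Let $\alpha$ be the common second moment of the diagonal entries of $\Gamma_n$, and $\beta$ that of the off-diagonal entries.
The diagonal entries lie in $[0,1]$, so $V_n\ge\alpha$.
Since $n+1<M$, formula \eqref{eq:sm} gives $V_n-V_{n+1}\ge\beta/(1+s)$.
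Therefore
\[
G_n-G_{n+1}=V_n+(M-n-1)(V_n-V_{n+1})\ge\frac{\alpha+(M-n-1)\beta}{1+s}.
\]
The numerator equals $\E\|\Gamma_n\|_F^2/(M-n)$.
\end{proof}

\begin{lemma}\label{lem:rank}
If $n\le N$ and $G_n\ge0$, then $G_n^2\le\E[N-\rank J_n]\;\E\|\Gamma_n\|_F^2$.
\end{lemma}

\begin{proof}
We have $PS_n=S_nP=S_n$ and $J_n\preceq P$.
Hence
\[
C_n=(I-P)+C_nJ_n+C_n(P-J_n)
\]
is a sum of three positive semi-definite operators, and $\Gamma_n$ splits accordingly into three positive semi-definite matrices.
The first has expected trace $(M-N)V_*$, because $(I-P)\phi_i=0$ for $i\le N$.
The second has trace at most $\delta M$, because $\|C_nJ_n\|\le s/\delta^2=\delta$.
The third, which we call $\Gamma'$, thus satisfies
\[
\E\tr\Gamma'\ge G_n,\qquad\rank\Gamma'\le N-\rank J_n,\qquad0\preceq\Gamma'\preceq\Gamma_n .
\]
It follows that $\tr\Gamma'\le(N-\rank J_n)^{1/2}\|\Gamma_n\|_F$.
Taking expectations and applying the Cauchy--Schwarz inequality gives the claim.
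\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put
\[
g_n=\frac{G_n}{M-n}=V_n-\frac{(M-N)V_*+\delta M}{M-n}.
\]
This sequence is non-increasing, and $g_n\le V_n\le1$.
We claim that
\begin{equation}\label{eq:claim}
g_N\le(1+3\delta)\Psi(p).
\end{equation}
We may assume $g_N>0$, so that all $g_n$ and $G_n$ with $n\le N$ are positive.
Define
\[
b_n=(1+3\delta)N-\sum_{i<n}g_i>0 .
\]
Lemma~\ref{lem:count} gives $\E\rank J_n\ge\sum_{i<n}g_i-2\delta N$.
Since $sN\le\delta N$, it follows that $(1+s)\,\E[N-\rank J_n]\le b_n$.
Write $a_n=G_n/b_n$.
For $n<N$, Lemmas~\ref{lem:decrease} and~\ref{lem:rank} and the definition of $b_n$ give
\[
G_{n+1}\le G_n\Big(1-\frac{a_n}{M-n}\Big),\qquad b_{n+1}=b_n\Big(1-\frac{a_n}{M-n}\Big).
\]
The common factor is positive, so $a_n$ is non-increasing.
Let $a=a_N$.

\emph{(I) The case $a\ge1$.}
Bernoulli's inequality gives
\[
0<1-\frac{a_n}{M-n}\le1-\frac a{M-n}\le\Big(1-\frac1{M-n}\Big)^a .
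\]
The product over $n<N$ telescopes, so $b_N\le b_0(1-p)^a$.
Hence
\[
g_N=\frac{a\,b_N}{M-N}\le(1+3\delta)\,a\,p\,(1-p)^{a-1}.
\]

\emph{(II) The case $a<1$.}
Here $b_N\ge G_N=(M-N)g_N$, so $b_0=b_N+\sum_{i<N}g_i\ge Mg_N$.
Hence $g_N\le(1+3\delta)p$.

Both cases give \eqref{eq:claim}.
To conclude, note that the $u^{(j)}$ are the eigenfunctions of $S_N$ with nonzero eigenvalues $\lambda_j$.
Therefore
\[
g_N+\frac{\delta}{1-p}=V_N-V_*=\E\sum_{\lambda_j>0}\frac{s}{s+\lambda_j}u^{(j)}(x_*)^2\ge\frac{\Mass_\tau}{1+\delta}\ge\Mass_\tau-\delta .
\]
Together with \eqref{eq:claim} and $\Psi\le1$, this gives $\Mass_\tau\le\Psi(p)+4\delta+\delta/(1-p)$.
For i.i.d.\ inputs, keep $N$ fixed and let $M\to\infty$.
\end{proof}

\section{Examples Attaining the Bound}\label{app:lower}

\subsection{Every Small Noise Level}

We use the following standard fact \cite[Theorem II.13]{davidson01}.
An $n_1\times n_2$ matrix of independent standard normal entries has operator norm at most $\sqrt{n_1}+\sqrt{n_2}+t$, except with probability $e^{-t^2/2}$.
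Similarly, by Gaussian concentration, a standard normal vector in $\R^D$ has norm at most $2\sqrt D$, except with probability $e^{-D/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Let $\eta\in(0,1/4)$ and $c\le\eta/4$ be constants to be chosen.
Put $D=\lfloor(1-\eta)N\rfloor$ and $\delta=\sigma/\eta\le1/4$.
On $\R^D$, let $\psi(x)=x/\max(1,\|x\|_2)$ and $k(x,x')=\psi(x)^T\psi(x')$.
Then $f(x)=w^T\psi(x)$ with $w\sim\mathrm N(0,I_D)$.
The inputs are
\[
x_i=(1-2\delta)z_i+\delta\xi_i,
\]
where the $\xi_i\sim\mathrm N(0,I_D/D)$ are independent of each other and of the $z_i$.
If $p=0$, the $z_i$ are i.i.d.\ uniform on $\{\mathbf e_1,\dots,\mathbf e_D\}$.
If $p>0$, they are a random ordering of $\mathbf e_1,\dots,\mathbf e_D$ together with $M-D$ zero vectors.
Note that $\psi(x_i)=x_i$ whenever $\|\xi_i\|_2\le2$.

\emph{(I) The exact posterior.}
Except with probability $(N+1)e^{-D/2}$, we have $\|x_i\|_2\le1$ for all $i\le N+1$.
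The posterior variance at $x_*$ is then at most $\sigma^2x_*^T(X^TX)^{-1}x_*$, where $X$ is the $N\times D$ matrix of training inputs.
We bound this as in smoothed analysis \cite{sankar06}.
Condition on all $z_i$ and on $x_*$, and rotate $\R^D$ so that $x_*$ is a multiple of $\mathbf e_1$.
The entry $((X^TX)^{-1})_{11}$ is the inverse squared distance from the first column of $X$ to the span of the others.
Given the other columns, this squared distance is $\delta^2/D$ times a noncentral $\chi^2$ variable with $N-D+1$ degrees of freedom.
Such a variable stochastically dominates the central one, whose inverse has mean $1/(N-D-1)$.
Since the posterior variance never exceeds one,
\[
\Risk(\post)\le\frac{\eta^2D}{N-D-1}+(N+1)e^{-D/2}.
\]
This is at most $\eta$ for all large $N$, uniformly in $\sigma$.

\emph{(II) Predictors with small weights.}
Write $\hat\mu=\hat w^T\psi$ with $\hat w=\sum_iv_i\psi(x_i)$.
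Let $\mathcal T$ be the set of $j$ such that $\mathbf e_j\notin\{z_1,\dots,z_N\}$.
Given $z_1,\dots,z_N$, each $\mathbf e_j$ with $j\in\mathcal T$ equals $z_{N+1}$ with probability $\theta$, where $\theta=1/D$ if $p=0$ and $\theta=1/(M-N)$ otherwise.
Put $\pi_D=1-e^{-D/2}$.
We restrict to the event $\|\xi_{N+1}\|_2\le2$ and use the symmetry of $\xi_{N+1}$ to remove the cross term, obtaining
\[
\Risk(\hat\mu)\ge\pi_D(1-2\delta)^2\,\theta\;\E\|w_{\mathcal T}-\hat w_{\mathcal T}\|_2^2 .
\]
For large $N$ we have $N\le4D$.
The matrix with rows $\xi_1,\dots,\xi_N$ then has norm at most $4$ with probability at least $\pi_D$, and this event is independent of $w$ and $\mathcal T$.
On it, $\|\hat w_{\mathcal T}\|_2\le4\delta\|v\|_2$, because $z_1,\dots,z_N$ vanish on $\mathcal T$.
If $\E\|v\|_2^2\le cN/\sigma^2$, Minkowski's inequality gives
\[
\sqrt{\Risk(\hat\mu)}\ge\sqrt{\pi_D}\,\Big(1-\frac{2c}\eta\Big)\Big(\sqrt{\pi_D\,\theta\,\E|\mathcal T|}-\frac{4\sqrt{c\,\theta N}}{\eta}\Big).
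\]
The product $\theta N$ is bounded in terms of $p$.
As $N\to\infty$, we have
\[
\theta\,\E|\mathcal T|=(1-1/D)^N\to e^{-1/(1-\eta)}\ \text{ if }p=0,\qquad
\theta\,\E|\mathcal T|=D/M\to(1-\eta)p\ \text{ if }p>0 .
\]
Choosing first $\eta$ small, then $c$ small, and then $N_0$ large gives the claim.
\end{proof}

\subsection{Band-limited Kernels}

The RKHS of $k_D$ is the $D$-dimensional space of real trigonometric polynomials with period $D$ and degree at most $(D-1)/2$.
We use four facts about it.
First, $f$ is a standard Gaussian vector in this space.
Second, $\phi(1),\dots,\phi(D)$ is an orthonormal basis.
Third, the derivatives of $\phi$ satisfy $\|\phi^{(q)}(x)\|^2=\frac1D\sum_l(2\pi l/D)^{2q}\le\pi^{2q}$.
Fourth, a nonzero element has at most $D-1$ zeros modulo $D$.

If the $N\ge D$ training inputs are almost surely distinct modulo $D$, the fourth fact shows that the $\phi_i$ span the space.
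Then $\Risk(\post)\to0$ as $\sigma\to0$, by dominated convergence.
This applies to both designs below.

\begin{lemma}\label{lem:batch}
For the dataset of Theorem~\ref{thm:stationary}(a), let $h=\sum_i\alpha_i\phi_i$ involve at most $m\le D$ inputs.
Then $\|\alpha\|_1\le M^{2m}\|h\|$.
\end{lemma}

\begin{proof}
Map $x$ to $z=e^{2\pi\mathrm ix/D}$.
The inputs are multiples of $1/M$ and are distinct modulo $D$, so their images are at least $2\sin(\pi/(MD))\ge4/M^2$ apart.
The Lagrange polynomial $L_i$ of the node $z_i$ within the batch has degree below $m$, and modulus at most $M^{2m-2}$ on the unit circle.
The function
\[
\psi_i(x)=\operatorname{Re}\big((z/z_i)^{-(D-1)/2}L_i(z)\big)
\]
lies in the RKHS, equals one at $x_i$, and vanishes on the rest of the batch.
Since $\|\psi_i\|^2=\sum_{j=1}^D\psi_i(j)^2$, we have $|\alpha_i|=|\ip{h}{\psi_i}|\le\sqrt D\,M^{2m-2}\|h\|$.
Summing over the batch gives the claim.
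\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
(a) By Lemma~\ref{lem:batch}, the predictor can be written with weights satisfying $(\E\|v\|_1^2)^{1/2}\le M^{3cM}$.
Let $q=\lceil4cM\rceil$, and let $\mathcal T\subseteq\{1,\dots,D\}$ be the set of held-out integers.
Let $\mathcal V$ be the span of the $\phi(j)$ for training integers $j$, together with $\phi(0),\phi'(0),\dots,\phi^{(q-1)}(0)$.
Let $\Pi$ be the projection onto $\mathcal V^\perp$.

By Taylor's theorem, $\|\Pi\phi(x)\|\le\pi^q/q!$ for $x\in[0,1]$.
Hence $\|\Pi\hat\mu\|\le\|v\|_1\pi^q/q!$.
The space $\mathcal V^\perp$ has dimension at least $|\mathcal T|-q$, so $\E\|\Pi f\|^2\ge(1-p)D-q$.
It is contained in the span of the $\phi(j)$ with $j\in\mathcal T$, so
\[
(M-N)\,\Risk(\hat\mu)\ge\E\sum_{j\in\mathcal T}\big(f(j)-\hat\mu(j)\big)^2\ge\E\|\Pi f-\Pi\hat\mu\|^2 .
\]
Minkowski's inequality and $q!\ge(q/e)^q$ now give
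\[
\sqrt{\Risk(\hat\mu)}\ge\sqrt{\frac DM-\frac q{M-N}}-M^{3cM}\Big(\frac{\pi e}q\Big)^q .
\]
As $M\to\infty$, the first term tends to $\sqrt{p-0.4\eps}$ and the second to zero, which gives the claim.

(b) Let each input be $J+\delta Z$, where $J$ is uniform on $\{1,\dots,D\}$, $Z$ is independent and uniform on $[0,1]$, and $\delta\in(0,1)$.
With probability $(1-1/D)^N$, no training input shares the value of $J$ of the test input.
On this event, each $x_*-x_i$ is within $\delta$ of a zero of the $\pi$-Lipschitz function $k_D(\cdot,0)$, so $|\hat\mu(x_*)|\le\pi\delta\|v\|_1$.
Since $\|\phi_i\|=1$, we can take $\E\|v\|_1^2\le B^2$.
Given the inputs, $f(x_*)$ has variance one.
Therefore
\[
\sqrt{\Risk(\hat\mu)}\ge(1-1/D)^{N/2}-\pi\delta B .
\]
The first term tends to $e^{-1/2}$ as $N\to\infty$, and taking $\delta$ small gives the claim.
\end{proof}

\section{Mat\'ern Kernels}\label{app:matern}

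\subsection{Smoothness at Most One}

The RKHS of the Mat\'ern kernel is the Sobolev space $H^{\nu+d/2}(\R^d)$, with an equivalent norm \cite[Corollary 10.13]{wendland05}.
We begin with an elementary case of spectral synthesis in Sobolev spaces; see \cite{adams96} for the general theory.

\begin{lemma}\label{lem:synthesis}
Let $\nu\le1$, and let $F\subset\R^d$ be locally finite.
Then $C_c^\infty(\R^d\setminus F)$ is dense in $\{\psi\in H_k:\psi|_F=0\}$.
\end{lemma}

\begin{proof}
Let $L\in H^{-\nu-d/2}$ annihilate $C_c^\infty(\R^d\setminus F)$, so that $L$ is a distribution supported on $F$.
By the Hahn--Banach theorem, it suffices to show that $L(\psi)=0$ whenever $\psi|_F=0$.

For $\chi\in C_c^\infty(\R^d)$, a partition of unity writes $\chi L$ as a finite sum of elements of $H^{-\nu-d/2}$, each supported at one point of $F$.
The Fourier transform of such an element is a character times a polynomial $Q$ satisfying
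\[
\int_{\R^d}|Q(t)|^2(1+\|t\|_2^2)^{-\nu-d/2}\,dt<\infty .
\]
This forces $\deg Q<\nu\le1$, so $Q$ is constant.
Thus $\chi L$ is a finite combination of point masses on $F$, and $L(\chi\psi)=0$.

Now fix $\chi$ equal to one near the origin.
Multiplication by $\chi(\cdot/R)$ is bounded on $H^{\nu+d/2}$ uniformly in $R\ge1$, and $C_c^\infty(\R^d)$ is dense in this space.
Hence $\chi(\cdot/R)\psi\to\psi$ as $R\to\infty$, which gives $L(\psi)=0$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\nu\le1$ and $\eps>0$, and let $m_1,m_2,\dots$ be positive integers.
There is $\tau>0$ such that $\omega_\tau(x)\le\eps$ whenever, for every integer $r\ge1$, at most $m_r$ training inputs lie within distance $r$ of $x$.
\end{lemma}

\begin{proof}
Suppose not.
By stationarity we may take $x=0$.
There are then training sets $F_n$ satisfying the counting condition, and thresholds $\tau_n\to0$, with $\omega_{\tau_n}(0)>\eps$.
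Let $Q_n$ and $Z_n$ be the spectral projections of $\sum_{x'\in F_n}\phi(x')\otimes\phi(x')$ onto $[0,\tau_n]$ and $\{0\}$, respectively.
Then
\begin{equation}\label{eq:contra}
\|Q_n\phi(0)\|^2-\|Z_n\phi(0)\|^2=\omega_{\tau_n}(0)>\eps .
\end{equation}
The unit vector $\psi_n=Q_n\phi(0)/\|Q_n\phi(0)\|$ satisfies
\[
\psi_n(0)=\|Q_n\phi(0)\|,\qquad\sum_{x'\in F_n}\psi_n(x')^2\le\tau_n .
\]

List the points of each $F_n$ by increasing norm, padding the list with the point at infinity.
Pass to a subsequence along which $\psi_n$ converges weakly to some $\psi$ and, for every $i$, the $i$th point converges in $\R^d\cup\{\infty\}$.
Let $F$ be the set of finite limits, which is locally finite by the counting condition.
We have $\|\psi\|\le1$, and $\psi|_F=0$ because $\phi$ is norm-continuous.

Let $\tilde\psi\in C_c^\infty(\R^d\setminus F)$, with support in a ball of integer radius $r$ around the origin.
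Only the first $m_r$ points of $F_n$ can lie in this support, and each of them converges to a point outside it.
Thus $\tilde\psi$ vanishes on $F_n$ for large $n$, which means $Z_n\tilde\psi=\tilde\psi$.
It follows that
\[
|\tilde\psi(0)|\le\|\tilde\psi\|\,\liminf_n\|Z_n\phi(0)\| .
\]
By Lemma~\ref{lem:synthesis}, we may let $\tilde\psi\to\psi$.
This gives $\lim_n\|Q_n\phi(0)\|=\psi(0)\le\liminf_n\|Z_n\phi(0)\|$, contradicting \eqref{eq:contra}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matern}(a)]
Fix $\eps>0$.
Choose $h>0$ such that $\|\phi(x)-\phi(x')\|^2\le\eps/4$ whenever $\|x-x'\|_2\le h$.
Put $m_r=\lceil2^r(1+2r/h)^d/\eps\rceil$.
Take $\tau\le\eps/4$ as in Lemma~\ref{lem:local}; this choice does not depend on $N$ or on the design.

Among $x_1,\dots,x_{N+1}$, call a point \emph{isolated} if no other point is within distance $h$ of it.
Call it \emph{$r$-crowded} if more than $m_r$ other points are within distance $r$ of it.
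By comparing volumes, every ball of radius $r$ contains at most $(1+2r/h)^d$ isolated points.
Counting pairs at distance at most $r$ whose first member is isolated, we find that at most
\[
(N+1)(1+2r/h)^d/m_r\le(N+1)2^{-r}\eps
\]
points are both isolated and $r$-crowded.
By exchangeability, $x_*$ is isolated and $r$-crowded for some $r\ge1$ with probability at most $\eps$.

Outside this event there are two possibilities.
If $x_*$ is not $r$-crowded for any $r$, then $\omega_\tau(x_*)\le\eps$ by Lemma~\ref{lem:local}.
Otherwise $x_*$ is within distance $h$ of a training input $x_i$.
Since $\sqrt{\omega_\tau(x)}$ is the norm of a projection of $\phi(x)$, we then have
\[
\sqrt{\omega_\tau(x_*)}\le\sqrt{\omega_\tau(x_i)}+\|\phi(x_*)-\phi(x_i)\|\le\sqrt\tau+\sqrt\eps/2\le\sqrt\eps .
\]
Hence $\Mass_\tau\le2\eps$.
As $\Mass_\tau$ is non-decreasing in $\tau$, the claim follows.
\end{proof}

\subsection{Smoothness Above One}

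\begin{proof}[Proof of Theorem~\ref{thm:matern}(b)]
We place all inputs on a line, on which $k(x,x')=\kappa(x-x')$.
For the kernels in question, $\kappa$ is even and twice continuously differentiable, has a bounded derivative, and decreases to zero on $[0,\infty)$.
Moreover $\kappa''(0)<0$ and $\kappa'(1)\ne0$.
Put $\beta_0=\kappa'(1)^2/|\kappa''(0)|>0$.

Let $0<\delta<1$ and $L>2$.
To draw an input, choose a site uniformly from $\{L,2L,\dots,NL\}$ and add an offset chosen uniformly from $\{-1,0,\delta,1\}$.
Let $z$ be the site of the test input.
Let $\Omega$ be the event that this site holds exactly two training inputs, one at $z$ and one at $z+\delta$.
Then
\[
\Prob(\Omega)=\frac{N(N-1)}{(4N)^2}\Big(1-\frac1N\Big)^{N-2}\ge\frac1{16e}.
\]
For a function $\psi$, write $O(\psi)=(\psi(z+1)-\psi(z-1))/2$.
The test offset takes each of the values $\pm1$ with probability $1/4$, so
\[
\Delta(\hat\mu)\ge\tfrac12\,\E\big[\mathbf 1_\Omega\big(O(\post)-O(\hat\mu)\big)^2\big].
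\]

Condition on $z$ and on training inputs for which $\Omega$ holds.
Then $O(\post)=\E[O(f)\mid y]$.
Its variance is at least that of the regression of $O(f)$ on the difference of the two observations at the site, namely
\[
\beta=\frac{\big(\kappa(1-\delta)-\kappa(1+\delta)\big)^2/4}{2(1-\kappa(\delta))+2\sigma^2}.
\]
As $\delta\to0$, we have $\beta\to\beta_0$ uniformly over $\sigma\le\delta^2$.

On the other hand, $O(\phi(z))=0$ and $|O(\phi(z+\delta))|\le\delta\|\kappa'\|_\infty$, while $|O(\phi_i)|\le\kappa(L-2)$ for inputs at other sites.
Since we can take $\E\|v\|_1^2\le B^2$, Minkowski's inequality gives
\[
\sqrt{2\Delta(\hat\mu)}\ge\sqrt{\frac{\beta}{16e}}-B\max\big(\delta\|\kappa'\|_\infty,\ \kappa(L-2)\big).
\]
Taking $\delta$ small and $L$ large, we obtain $\Delta(\hat\mu)\ge\beta_0/(64e)$ for all $\sigma\le\delta^2$, which gives the claim.
\end{proof}

\end{document}
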